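# Ridge isotonic regression and the dimension limit of order-based regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Isotonic regression overfits in moderate dimension. Remedies such as penalizing the range of the fit see the covariates only through the order constraints among the observations. We determine how far in dimension any such order-based method can go. Take $n$ observations with $d\to\infty$ independent continuous covariates, an isotonic signal with values in $[0,1]$, and Gaussian noise of fixed variance. Uniformly consistent order-based estimation at the design points is possible if and only if $(\log n-d)/\sqrt d\to\infty$, and we find the exact limit of the minimax risk throughout the transition. A simple convex method reaches the threshold: a ridge regression on the upper sets generated by single observations, followed by one isotonic regression. For $n=e^{cd}$ with $c>1$ its worst-case risk has order $d^{-1/2}$, which cannot be improved even by using the coordinates. Range regularization, however it is tuned, is not uniformly consistent as long as $n^{1/d}=o(\sqrt d)$. The exact limit is attained in time polynomial in $n$, by reconstructing covariates from the order. For a known dependent design whose density changes by a bounded factor when one coordinate changes, we show that the order is as good as the coordinates for consistency once almost every observation is comparable to $d^6$ others.

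**MSC subject classifications:** Primary 62G08; secondary 62C20, 62J07, 06A07.

**Keywords and phrases:** Multivariate isotonic regression, ridge regularization, minimax risk, phase transition, random partial orders.

## 1. Introduction

Monotonicity is often all that an analyst is prepared to assume about a regression function. Suppose we observe $(x_1,y_1),\dots,(x_n,y_n)$ with $x_i\in[0,1]^d$, and let $\preceq$ be the coordinatewise order. The sample inherits the constraints $\mathcal I=\{(i,j):x_i\preceq x_j\}$, and isotonic regression is the projection

$$\hat z=\arg\min\Big\{\sum_{i=1}^n(y_i-z_i)^2:\ z_i\le z_j\text{ for all }(i,j)\in\mathcal I\Big\}.\tag{1}$$

For fixed $d\ge2$ and bounded signals, its worst-case risk is the minimax rate $n^{-1/d}$ up to logarithmic factors [10, 9]. In practice it overfits quickly as $d$ grows. Proposed remedies include merging its levels [19], stopping a recursive partitioning algorithm early [18], and restricting its range [17, 5].

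Luss and Rosset [17] call the last approach bounded isotonic regression (BIR). They show that it clips $\hat z$ from above and below, and that it is a Lasso on the indicators of all upper sets. With 12000 uniformly distributed training points, they found it useful up to $d=8$ but not at $d=10$, and attributed the failure to a shortage of constraints.

This raises two questions. At what dimension do the constraints really run out, so that no regularizer could succeed? And is there a tractable regularizer that works all the way to that dimension?

To make these precise, call a method *order-based* if its fitted vector $\hat y$ is a possibly randomized function of $(\mathcal I,y)$. All the methods above are order-based, also when tuned by AIC, GCV or cross-validation. Unless stated otherwise, the $x_i$ are independent and uniform on $[0,1]^d$. After a transformation of each axis, this covers any independent continuous covariates. The responses are $y_i=f(x_i)+\varepsilon_i$, with independent $N(0,\sigma^2)$ errors and fixed $\sigma>0$. Let $\mathcal G_1$ be the class of measurable isotonic functions with values in $[0,1]$, and define

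$$\operatorname{risk}(\hat y,f)=\frac1n\,\mathbb E\sum_{i=1}^n(\hat y_i-f(x_i))^2,\qquad R_{\rm ord}=\inf_{\hat y\text{ order-based}}\ \sup_{f\in\mathcal G_1}\operatorname{risk}(\hat y,f).$$

We write $R_{\rm all}$ for the minimax risk over all methods, including those that read the coordinates.

Our main result is that as $d\to\infty$, uniformly in $n$,

$$R_{\rm ord}=\rho_\sigma\,\Pi\Big(\frac{\log n-d}{\sqrt d}\Big)+o(1),\qquad \Pi(\tau)=\mathbb P(Z_1>\tau,\ Z_2>\tau).\tag{2}$$

Here $Z_1,Z_2$ are jointly Gaussian standard normals with correlation $1-\pi^2/6$. The constant $\rho_\sigma$ is the minimax risk for estimating $\theta\in[0,1]$ from a single $N(\theta,\sigma^2)$ observation [4]. Thus the constraints run out at $d=\log n$. Beyond the transition, no order-based method improves in the worst case on ignoring the covariates. The total number of constraints is not what matters: it is about $n^22^{-d}$ on average, so at the threshold there are exponentially many per observation. What matters is the fraction of *isolated* observations, those comparable to no other, and $\Pi$ is its limit.

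In Section 2 we answer the second question with a method that we call ridge isotonic regression (RIR). It costs one linear solve and one isotonic regression, and for all $d$ and all $n>e^d$ its risk is at most $C(1+\sigma^2)\sqrt d/(\log n-d)$.

In Section 3 we prove (2). Inside the transition, the upper bound comes from an algorithm that recovers covariates from $\mathcal I$. We also treat dependent covariates there.

Section 4 makes two comparisons. BIR is inconsistent whenever $n^{1/d}=o(\sqrt d)$, so RIR lowers the required sample size by a factor that is superexponential in $d$. And for $n=e^{cd}$ with $c>1$, RIR is within a constant factor of $R_{\rm all}$.

Several earlier lines of work are close to ours. When coordinates may be used, $\exp(\sqrt d\,\operatorname{polylog}d)$ observations suffice to learn a monotone function to fixed accuracy, as shown by Bshouty and Tamon [3] and, on the solid cube, by Kunsch [15]. So (2) is a limit on order-based methods only. Our Lemma 2 adapts their argument to the singular vectors of an operator that can be estimated from $\mathcal I$. Ridge regression on orthant indicators is studied in fixed dimension by Schuler et al. [20], whose basis is built from coordinate projections of the data.

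Random orders in growing dimension were studied by Bollobás and Brightwell [1], and it is known that a typical point becomes Pareto optimal near $d=\log n$ [11, 13, 12]. That is the easy side of (2). The new point is that isolation is the only obstruction. Latent positions have been recovered from geometric graphs and causal orders in fixed low dimension [7, 14], while deciding whether an arbitrary order embeds in $\mathbb R^3$ is NP-complete [21]. We know of no earlier recovery result for coordinatewise orders with $d$ proportional to $\log n$.

Throughout, $C$ and $c$ denote positive constants, which are absolute unless indicated otherwise.

## 2. Ridge isotonic regression

We first define RIR and bound its risk on an arbitrary partial order. We then evaluate the bound on the cube.

### 2.1. Derivation of a risk bound for any partial order

Let $\mathcal D_i=\{j\ne i:x_j\preceq x_i\}$ and $D_i=|\mathcal D_i|$. Given $\lambda\in(0,1]$, put

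$$\mathcal A=\{i:D_i\ge\lambda^{-2}\},\qquad T_{ij}=\frac{\mathbb I\{j\in\mathcal D_i\}}{D_i}\quad(i\in\mathcal A),\qquad c_j=\sum_{i\in\mathcal A}T_{ij},$$

and consider the problem

$$\min_\beta\ \sum_{i\in\mathcal A}\big(y_i-(T\beta)_i\big)^2+\lambda\sum_jc_j\beta_j^2.\tag{3}$$

Apart from the scaling of the rows, column $j$ of $T$ indicates the upper set of observations above $x_j$. Compared with the Lasso form of BIR, problem (3) keeps only $n$ upper sets, allows coefficients of either sign, and penalizes their squares. The normalization is the one used for anchor graphs in [16].

**Algorithm 1** Ridge isotonic regression (RIR)

**Require:** $\mathcal I$, $y$ and $\lambda$.

1. Find a solution $\hat\beta$ of (3).
2. Set $\tilde y_i=(T\hat\beta)_i$ for $i\in\mathcal A$, and $\tilde y_i=y_i$ otherwise.
3. Return the isotonic regression $\hat y$ of $\tilde y$.

For small $\lambda$ the set $\mathcal A$ is empty, so the path of models ends at (1).

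To state the bound, draw $X$ from the design distribution $P$, and then draw $X'$ from $P$ conditioned to lie below $X$. If that condition has probability zero, set $X'=X$. Let $\mathcal Th(x)=\mathbb E[h(X')\mid X=x]$.

**Theorem 1.** *Let the $x_i$ be i.i.d. from any distribution on a space with a measurable partial order, and let $f$ be isotonic and square integrable. Given the design, let the errors be independent with mean zero and variance at most $\sigma^2$. Then RIR satisfies*

$$\operatorname{risk}(\hat y,f)\le\inf_h\Big\{\mathbb E\big(f(X)-\mathcal Th(X)\big)^2+2\lambda\,\mathbb Eh(X')^2\Big\}+\sigma^2\big\{\lambda+\mathbb P(D_1<\lambda^{-2})\big\}.$$

*Proof.* The last step of RIR is a projection onto a convex set containing $(f(x_i))_i$, so it suffices to bound the risk of $\tilde y$. Indices outside $\mathcal A$ contribute at most $\sigma^2\mathbb P(D_1<\lambda^{-2})$.

Delete the zero columns of $T$ and let $W=T\operatorname{diag}(c_j)^{-1}T^{\top}$. On $\mathcal A$ we have $\tilde y=Sy$ with $S=W(W+\lambda I)^{-1}$. Since $T_{ij}\le\lambda^2$,

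$$\operatorname{tr}S^2\le\operatorname{tr}S\le\frac{\operatorname{tr}W}{\lambda}=\frac1\lambda\sum_j\sum_i\frac{T_{ij}^2}{c_j}\le\lambda n.$$

Hence the variance contributes at most $\sigma^2\lambda$.

The squared bias is the residual sum of squares of (3) for noiseless responses. It is therefore at most the noiseless objective at any $\beta$, and we take $\beta_j=h(x_j)$. Given $x_i$ and $\mathcal D_i$, the points $x_j$ with $j\in\mathcal D_i$ are independent draws from the law of $X'$ given $X=x_i$. Thus

$$\mathbb E\big[(f(x_i)-(T\beta)_i)^2;\ i\in\mathcal A\big]\le\mathbb E\big(f(X)-\mathcal Th(X)\big)^2+\lambda^2\,\mathbb Eh(X')^2.$$

For the same reason, $\sum_jc_j\beta_j^2=\sum_{i\in\mathcal A}\sum_jT_{ij}h(x_j)^2$ has mean at most $n\,\mathbb Eh(X')^2$. Adding the terms proves the bound. □

The theorem also gives a guarantee for prediction. Suppose that each response is hidden independently with probability $1/2$, while all of $\mathcal I$ is known. Double the observed responses and set the hidden ones to zero. For $f\in\mathcal G_1$ the new errors have variance at most $1+2\sigma^2$, and the risk in Theorem 1 includes the errors at the hidden points.

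### 2.2. Risk in high dimension

For the uniform design, pass to logarithmic coordinates $u_k=-\log x^{(k)}$, where $x^{(k)}$ is coordinate $k$ of $x$. These are independent standard exponentials. The step from $X$ to $X'$ adds a further independent standard exponential $e_k$ to each.

The singular vectors of this step are Laguerre polynomials; see [6] for this and related examples. The polynomials $L_m=L_m^{(0)}$ form an orthonormal basis for the density $e^{-u}$. The polynomials $L^{(1)}_m$ are orthogonal for the density $ue^{-u}$, with squared norms $m+1$. The generating function

$$\sum_mL_m^{(b)}(u)t^m=(1-t)^{-b-1}e^{-ut/(1-t)}$$

gives $\mathbb EL_m^{(1)}(u+e_1)=L_m(u)$.

Expand $f=\sum_\alpha f_\alpha\prod_kL_{\alpha_k}(u_k)$, and define

$$w(\alpha)=\prod_{k=1}^d(1+\alpha_k),\qquad\mathcal E(f)=\sum_\alpha f_\alpha^2\log w(\alpha).$$

For $B>1$, the polynomial $h=\sum_{w(\alpha)\le B}f_\alpha\prod_kL^{(1)}_{\alpha_k}(u_k)$ then satisfies

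$$\mathbb E\big(f(X)-\mathcal Th(X)\big)^2\le\frac{\mathcal E(f)}{\log B},\qquad\mathbb Eh(X')^2\le B\,\mathbb Ef(X)^2.\tag{4}$$

**Lemma 2.** *Every $f\in\mathcal G_1$ has $\mathcal E(f)\le C\sqrt d$.*

*Proof.* For a function $g=\sum_mg_mL_m$ of one variable, let $\theta_N(g)=\sum_{m\ge N}g_m^2$. Then

$$\mathcal E(g)=\sum_{N\ge1}\theta_N(g)\log(1+1/N).$$

Consider first $g=\mathbb I\{u<t\}$. We have $\theta_N(g)\le\operatorname{Var}g\le te^{-t}$. Let $\tilde g$ agree with $g$, except that it falls linearly from 1 to 0 on $[t,t+N^{-1/2}]$. Then $\|g-\tilde g\|^2\le N^{-1/2}e^{-t}$, and the Laguerre differential equation gives

$$\sum_mm\,\tilde g_m^2=\int_0^\infty u\,\tilde g'(u)^2e^{-u}\,du\le N^{1/2}(t+1)e^{-t}.$$

Hence $\theta_N(g)\le(2t+4)e^{-t}N^{-1/2}$. The geometric mean of our two bounds, with weights $3/4$ and $1/4$, is $t^{3/4}(2t+4)^{1/4}e^{-t}N^{-1/8}$. Summing over $N$ yields

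$$\mathcal E(g)\le Cb(t),\qquad b(t)=(t^{3/4}+t)e^{-t}.$$

Put $\zeta(u)=e^ub'(u)=\frac34u^{-1/4}+1-u^{3/4}-u$. Under the exponential law, $\zeta$ has mean zero and finite variance, and $\mathbb E[g\zeta]=b(t)$. So

$$\mathcal E(g)\le C\,\mathbb E[g\zeta].\tag{5}$$

A nonincreasing function with values in $[0,1]$ is almost everywhere a constant plus a mixture of such indicators with total weight at most one. Since $\mathcal E$ is a nonnegative quadratic form that vanishes on constants, (5) holds for all these functions.

Now $\log w(\alpha)$ is a sum over coordinates. Applying (5) in each coordinate with the others held fixed, and then Cauchy–Schwarz, we obtain

$$\mathcal E(f)\le C\,\mathbb E\Big[f\sum_k\zeta(u_k)\Big]\le C\sqrt{d\,\mathbb E\zeta^2}.\qquad\square$$

**Theorem 3.** *For the uniform design, any $d\ge1$ and any $n>e^d$, RIR with $\lambda=(e^d/n)^{1/4}$ satisfies*

$$\sup_{f\in\mathcal G_1}\operatorname{risk}(\hat y,f)\le\frac{C(1+\sigma^2)\sqrt d}{\log n-d}.$$

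*This holds for all errors allowed in Theorem 1.*

*Proof.* Let $\Delta=\log n-d$. Theorem 1, Lemma 2 and (4) with $B=\lambda^{-1/2}$ bound the risk by

$$\frac{C\sqrt d}{\Delta}+2e^{-\Delta/8}+\sigma^2\big\{e^{-\Delta/4}+\mathbb P(D_1<e^{\Delta/2})\big\}.$$

It remains to bound the probability by $C\sqrt d/\Delta$, so we may assume $\Delta\ge6\sqrt d$.

Given $x_1$, the count $D_1$ is binomial with $n-1$ trials and success probability $\exp(-\sum_ku_k)$. By Chebyshev's inequality, $\sum_ku_k\le d+\Delta/4$ except with probability $16d/\Delta^2$. In that case the binomial mean is at least $e^{3\Delta/4}/2\ge2e^{\Delta/2}$. A second use of Chebyshev's inequality bounds the conditional probability of $D_1<e^{\Delta/2}$ by $8e^{-3\Delta/4}$. □

This choice of $\lambda$ does not require knowledge of $\sigma$.

## 3. Limits of order-based regression

We now study the whole class of order-based methods, in three steps:

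1. We recover covariates from the constraints.
2. We use the recovery, together with a matching lower bound, to prove (2).
3. We extend the criterion for consistency to dependent covariates.

### 3.1. Recovering the covariates from the constraints

**Theorem 4.** *Fix an integer $K\ge1$. Let the design be uniform, and let $d\to\infty$ with $0.99d\le\log n\le2d$. From $\mathcal I$ and $d$, Algorithm 2 below computes in $O(n^4)$ operations a set of located observations, and a point $\hat x_i\in[0,1]^d$ for each of them, such that:*

*(a) With probability $1-o(1)$, after one relabeling of the axes, $\|\hat x_i-x_i\|_\infty\le21d^{-K}$ for all located $i$.*

*(b) The expected fraction of observations that lie below at least $d^{K+2}$ others but are not located is $o(1)$.*

In this subsection $d$ is sufficiently large, and

$$\delta=d^{-K},\qquad\eta=\delta^4,\qquad H=\log(1/\delta),\qquad r=d^{K+2}.$$

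Let $a_i=(a_{ik})_k$ be the logarithmic coordinates of $x_i$, and write $|u|=\sum_ku_k$. For a set $B$ of at most three observations, put

$$\mu(B)=\sum_k\max_{i\in B}a_{ik}.$$

The region below all members of $B$ has volume $e^{-\mu(B)}$. If $N(B)$ other observations fall in it, we estimate $\mu(B)$ by

$$\hat\mu(B)=\min\Big\{0.97d,\ -\log\frac{N(B)}{n-|B|}\Big\}.$$

For an ordered pair $(p,q)$ of distinct observations, define

$$\ell_k=(a_{pk}-a_{qk})_+,\qquad\ell=\sum_k\ell_k,\qquad\phi(u)=\sum_k\big(\min(u_k,a_{pk})-a_{qk}\big)_+.$$

Checking one coordinate at a time gives

$$\ell=\mu(p,q)-\mu(q),\qquad\phi(a_i)=\mu(i,q)+\mu(p,q)-\mu(i,p,q)-\mu(q).\tag{6}$$

Let $\hat\ell$ and $\hat\phi_i$ be these expressions with $\hat\mu$ in place of $\mu$.

The idea is as follows. Suppose $x_p$ exceeds $x_q$ in every coordinate except $k$, where $x_q$ is nearly 1 and $x_p$ is nearly 0. Then $\phi(a_i)\approx\min(a_{ik},a_{pk})$, so four counts reveal coordinate $k$ of $x_i$. We must show that such pairs exist and that they can be recognized.

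We recognize them by testing the law of $\phi$ under the measure $Q$ that makes the $u_k$ independent exponentials of mean $1/2$. Call $i$ *high* if $\hat\mu(i)\le0.51d$, and for numbers $v_i$ let

$$\hat Q[v_i]=\frac{2^d}{n}\sum_{i\text{ high}}e^{-\hat\mu(i)}v_i.$$

**Algorithm 2** Recovery of covariates

**Require:** $\mathcal I$, $d$ and $K$.

1. Accept each ordered pair $(p,q)$ that passes three tests:
   - (T1) $\hat\mu(q)\le0.45d$ and $H\le\hat\ell\le H+3$;
   - (T2) $\hat Q[\mathbb I\{\hat\phi_i\ge\hat\ell-6\eta\}]\ge(1-\delta)e^{-2\hat\ell}$;
   - (T3) $\hat Q[\hat\phi_i]\le\frac12+\delta$.
2. Among the vectors $(e^{-\hat\phi_i})_{i\text{ high}}$ of accepted pairs, choose a maximal family with pairwise $\ell_\infty$ distances above $1/4$. If it has exactly $d$ members, call them $\xi_1,\dots,\xi_d$. Otherwise locate nothing and stop.
3. Locate $i$ if it lies below at least $r$ other observations and the first $r$ of these, by index, are all high. Let $\hat x_{ik}$ be the minimum of $\xi_k$ over these $r$ observations, clipped to $[0,1]$.

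**Lemma 5.** *With probability $1-o(1)$, both of the following hold.*

*(i) $|\hat\mu(B)-\min(\mu(B),0.97d)|\le\eta$ for all $B$.*

*(ii) $|\hat Q[F(a_i)]-QF|\le3\eta$ for all the functions*

$$F=1,\quad\mathbb I\{\phi\ge\ell-12\eta\},\quad\mathbb I\{\phi=\ell\},\quad\min\Big(1,\frac{\phi}{H+4}\Big),\quad\mathbb I\{|e^{-u_k}-e^{-u_l}|\ge\tfrac12\},$$

*over all pairs $(p,q)$ and axes $k,l$.*

*Proof.* Given the points of $B$, the count $N(B)$ is binomial. Its mean is at least $e^{0.02d}/2$ when $\mu(B)\le0.97d$. For larger $\mu(B)$ it is stochastically smaller than at $\mu(B)=0.97d$. By Chernoff's bound, (i) fails with probability at most $Cn^3\exp(-c\eta^2e^{0.02d})=o(1)$.

The density of $Q$ with respect to the law of $a_i$ is $\omega(u)=2^de^{-|u|}$. Add $F=\mathbb I\{|u|>0.505d\}$ to the list; it has $QF\le e^{-cd}$. Condition on the at most two points that define a given $F$. The remaining variables $\omega(a_i)F(a_i)$ are i.i.d. in $[0,2^d]$ with mean $QF\le1$, hence with variance at most $2^d$. Since $n2^{-d}\ge e^{0.29d}$, Bernstein's inequality and a union bound give

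$$\Big|\frac1n\sum_i\omega(a_i)F(a_i)-QF\Big|\le\frac\eta2$$

for all listed $F$, with probability $1-o(1)$. The conditioned points contribute only $O(2^d/n)$ here.

Under (i), every $i$ with $|a_i|\le0.505d$ is high. Dropping the observations that are not high therefore costs at most $\eta/2+e^{-cd}$. Replacing $|a_i|$ by $\hat\mu(i)$ changes each remaining weight by a factor in $[e^{-\eta},e^\eta]$. This gives (ii). □

On the event of Lemma 5, a pair passing (T1) and a high observation $i$ satisfy $\mu(i,p,q)\le\mu(i)+\mu(p,q)<0.97d$. So (6) gives

$$|\hat\ell-\ell|\le2\eta,\qquad|\hat\phi_i-\phi(a_i)|\le4\eta.\tag{7}$$

**Lemma 6.** *On the event of Lemma 5, every accepted pair has an axis $k$ such that $|e^{-\hat\phi_i}-x_{ik}|\le20\delta$ for all high $i$.*

*Proof.* By (T1) we have $e^{-2\ell}\ge e^{-7}\delta^2$. Hence (T2), (7) and Lemma 5 imply

$$Q(\phi\ge\ell-12\eta)\ge(1-2\delta)e^{-2\ell}.$$

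Let $J=\{l:\ell_l>12\eta\}$. Term $l$ of $\phi$ is at most $\ell_l$, so the event above forces $u_l\ge a_{ql}+\ell_l-12\eta$ for every $l\in J$. Its probability is thus at most $\exp(-2\sum_{J}a_{ql}-2\ell+24d\eta)$. Comparing the two bounds gives

$$\sum_{l\in J}a_{ql}\le2\delta.\tag{8}$$

Next, (T3) implies

$$Q\phi=\frac12\sum_le^{-2a_{ql}}(1-e^{-2\ell_l})\le\frac12+2\delta.$$

Using (8) on $J$, and $\ell_l\le12\eta$ off $J$, we obtain

$$\sum_l(1-e^{-2\ell_l})\le1+10\delta.\tag{9}$$

Since $1-e^{-2t}\ge0.8\min(t,1)$, it follows that $\sum_l\min(\ell_l,1)<1.4$. But $\ell\ge H-2\eta>2$. So exactly one axis $k$ has $\ell_k\ge1$, and this axis has $\ell_k\ge H-1/2$. Returning to (9),

$$\sum_{l\ne k}\ell_l\le1.25\,(10\delta+e^{-2\ell_k})\le13\delta.$$

Together with (8), this shows that $|\phi(u)-\min(u_k,a_{pk})|\le15\delta$ for all $u\ge0$. Finally $e^{-a_{pk}}\le e^{-\ell_k}\le2\delta$, and (7) completes the proof. □

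**Lemma 7.** *With probability $1-o(1)$, every axis is the axis of an accepted pair.*

*Proof.* Fix $k$. We look for a pair with

$$a_{pl}<a_{ql}\ \ (l\ne k),\qquad H+1\le a_{pk}\le H+2,\qquad a_{qk}\le\eta,\qquad|a_q|\le0.44d.\tag{10}$$

Such a pair has $\ell=\ell_k\in[H+1-\eta,H+2]$, $Q(\phi=\ell)\ge e^{-2\ell-2\eta}$ and $Q\phi\le1/2$. On the event of Lemma 5 it passes (T1), and by (7) it also passes (T2) and (T3). Its axis is $k$.

We prove existence by a second moment argument, as in the mutual covering lemma of information theory [8]. Define a law $\nu$ on pairs $(u,v)$, independent across coordinates. For $l\ne k$, let $u_l$ and $v_l-u_l$ be independent exponentials of mean $1/5$. Let $u_k$ and $v_k$ be independent standard exponentials conditioned to lie in $[H+1,H+2]$ and $[0,\eta]$.

Let $\Lambda(u,v)$ be the density of $\nu$ with respect to the law of $(a_1,a_2)$, and let $\Lambda_1(u),\Lambda_2(v)$ be the corresponding marginal densities. Coordinate $k$ contributes at most a factor polynomial in $d$ to each. Every other coordinate contributes the respective factors

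$$25e^{u_l-4v_l},\qquad5e^{-4u_l},\qquad25v_le^{-4v_l}.$$

Under $\nu$ their logarithms have means $\log25-1.4<1.82$, $\log5-0.8<0.81$ and, by Jensen's inequality, at most $\log10-1.6<0.71$. Also $\mathbb E_\nu v_l=0.4$. By the law of large numbers, the set

$$\mathcal S=\{\Lambda\le e^{1.83d},\ \Lambda_1\le e^{0.82d},\ \Lambda_2\le e^{0.82d},\ |v|\le0.44d\}$$

has $\nu(\mathcal S)\ge1/2$.

Let $Z=\sum_{p,q}(\Lambda\,\mathbb I_{\mathcal S})(a_p,a_q)$, where $p$ and $q$ run over two disjoint sets of $n'=\lfloor n/2\rfloor$ indices. Then $\mathbb EZ\ge n'^2/2$. Terms sharing no index are independent, so

$$\operatorname{Var}Z\le n'^2e^{1.83d}+2n'^3e^{0.82d}.$$

Chebyshev's inequality gives $\mathbb P(Z=0)\le e^{-d/10}$. When $Z>0$, some pair satisfies (10). A union bound over $k$ finishes the proof. □

*Proof of Theorem 4.* Work on the events of Lemmas 5 and 7. Accepted pairs with the same axis give vectors within distance $40\delta$. For $k\ne l$, the last function in Lemma 5(ii) has a positive $Q$-mean that does not depend on $d$. So some high observation has $|x_{ik}-x_{il}|\ge1/2$, and pairs with different axes give vectors at distance above $1/4$. Step 2 therefore selects exactly one vector per axis.

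Given $x_i$ and the indices of the observations above it, those observations are independent and uniform on the box above $x_i$. The coordinatewise minimum of the first $r$ is within $\delta$ of $x_i$, except with probability $d(1-\delta)^r\le de^{-d^2}$. A union bound over $i$ and Lemma 6 prove (a).

A uniform point above a uniform point has independent coordinates distributed as $1-UU'$, with $U,U'$ independent uniforms. We have

$$\mathbb E[-\log(1-UU')]=\sum_{m\ge1}\frac1{m(m+1)^2}=2-\frac{\pi^2}6<0.36.$$

By Chernoff's bound, the probability that $x_i$ lies below $r$ others and one of the first $r$ has $|a_j|>0.505d$ is at most $re^{-cd}$. This proves (b). The running time is dominated by computing the $O(n^3)$ counts. □

### 3.2. The limiting minimax risk

We need to know that small errors in the covariates are harmless. For use in Section 3.3, we prove this for any design whose density $p$ on $[0,1]^d$ satisfies

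$$p(x)\le Mp(x')\quad\text{whenever $x$ and $x'$ differ in one coordinate.}\tag{11}$$

The uniform design has $M=1$. Extend functions to $\mathbb R^d$ by clipping their arguments, and let $\mathbf 1=(1,\dots,1)$.

**Lemma 8.** *Under (11), $\mathbb E[g(X+t\mathbf 1)-g(X-t\mathbf 1)]\le2Mdt$ for all $g\in\mathcal G_1$ and $t>0$.*

*Proof.* By integrating over levels, we may take $g$ to be the indicator of a nonempty proper upper set $U\subset\mathbb R^d$. The function $h(x)=\sup\{s:x-s\mathbf 1\in U\}$ is finite and isotonic, with $h(x+s\mathbf 1)=h(x)+s$. It is therefore Lipschitz, with $\partial_kh\ge0$ and $\sum_k\partial_kh=1$ almost everywhere. The expectation is at most

$$\mathbb P(|h(X)|\le t)=\sum_k\mathbb E\big[\partial_kh(X);\ |h(X)|\le t\big].$$

Given the other coordinates, coordinate $k$ has density at most $M$. Integrating in that coordinate bounds each term by $2Mt$. □

**Theorem 9.** *For the uniform design and Gaussian errors with fixed $\sigma>0$,*

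$$\lim_{d\to\infty}\ \sup_{n\ge1}\ \Big|R_{\rm ord}-\rho_\sigma\,\Pi\Big(\frac{\log n-d}{\sqrt d}\Big)\Big|=0.$$

*In particular, as $d\to\infty$, $R_{\rm ord}\to0$ if and only if $(\log n-d)/\sqrt d\to\infty$, and in that case RIR is uniformly consistent. Given the scalar minimax rule, the limit is attained in time polynomial in $n$.*

*Proof.* It suffices to consider sequences with $(\log n-d)/\sqrt d\to\tau\in[-\infty,\infty]$. Put

$$G^-(x)=-\sum_k\log x^{(k)},\qquad G^+(x)=-\sum_k\log(1-x^{(k)}).$$

The regions below and above $x$ have volumes $e^{-G^-(x)}$ and $e^{-G^+(x)}$. For uniform $U$, the variables $-\log U$ and $-\log(1-U)$ have mean 1, variance 1 and covariance $1-\pi^2/6$. By the central limit theorem, both sets

$$E_\pm=\{x:\min(G^-(x),G^+(x))>\log n\pm d^{1/4}\}$$

have probability tending to $\Pi(\tau)$.

*Lower bound.* Assume $\tau<\infty$, so that $\Pi(\tau)>0$. Let $\gamma$ be a prior on $[0,1]$, with Bayes risk $b(\gamma)$ in the scalar normal problem. Compose the quantile function of $\gamma$ with the distribution function of $X^{(1)}$ given $X\in E_+$. This gives an $f\in\mathcal G_1$, depending on one coordinate, such that $f(X)$ has law $\gamma$ given $X\in E_+$.

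Take any order-based method, which we may assume has values in $[0,1]$. Condition on its randomization and on all observations except the $i$th. If $x_i$ is isolated, then $\mathcal I$ is already determined, so $\hat y_i=\psi(y_i)$ for a function $\psi$ fixed by the conditioning. Moreover

$$\mathbb E\big[(\psi(y_i)-f(x_i))^2;\ x_i\in E_+\big]\ge\mathbb P(E_+)\,b(\gamma).$$

A point of $E_+$ fails to be isolated with probability at most $2e^{-d^{1/4}}$. So the risk is at least $\mathbb P(E_+)b(\gamma)-2e^{-d^{1/4}}$. By the minimax theorem $\sup_\gamma b(\gamma)=\rho_\sigma$, which proves the lower bound.

*Upper bound.* If $\log n<0.99d$, apply the scalar minimax rule to each $y_i$. If $\log n>2d$, use Theorem 3.

In the remaining range, run Algorithm 2 with $K=4$ on the order and on its reverse. The second run estimates $\mathbf 1-x_i$. Form one group from the observations located by the first run, and another from those located only by the second.

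Apply the scalar minimax rule to the observations in neither group. Outside $E_-$, the number of observations on one side of $x_i$ is binomial with mean at least $e^{d^{1/4}}/2$, and so exceeds $d^6$ with probability $1-o(1)$. By Theorem 4(b), the expected fraction in neither group is at most $\Pi(\tau)+o(1)$. The groups depend only on the design, so these observations contribute at most $\rho_\sigma\Pi(\tau)+o(1)$ to the risk.

It remains to fit each group with total squared error $o(n)$ in expectation. We describe the first; the second is symmetric. Cut the cube into cells of side $d^{-2}$, and let $s=\lceil d^{3/4}\rceil$. Let $V$ be the span of the functions that are constant on cells and depend on at most $s$ coordinates. It is invariant under relabeling of the axes, and has a spanning set of size at most $d^{3s}=o(n)$. Regress $y_i$ on $V$ evaluated at $\hat x_i$, and clip the fit to $[0,1]$.

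Let $\Omega$ be the event in Theorem 4(a), and undo the relabeling. The complement of $\Omega$ contributes $o(n)$, and so does the variance of the least squares fit.

For the bias, let $f_s$ be the part of the Laguerre expansion of $f$ with at most $s$ nonzero indices. Lemma 2 gives $\|f-f_s\|^2\le C\sqrt d/s$. Let $\bar f$ and $\bar f_s$ be the cell averages of $f$ and $f_s$, so that $\bar f_s\in V$. For any cell, the probability that $\Omega$ holds, $i$ is located and $\hat x_i$ lies in that cell is at most

$$(d^{-2}+42d^{-4})^d\le2d^{-2d},$$

which is twice the volume of the cell. Hence

$$\mathbb E\big[(\bar f_s-\bar f)^2(\hat x_i);\ \Omega,\ i\text{ located}\big]\le2\|f_s-f\|^2\le Cd^{-1/4}.$$

On the same event, both $\bar f(\hat x_i)$ and $f(x_i)$ lie between $f(x_i-2d^{-2}\mathbf 1)$ and $f(x_i+2d^{-2}\mathbf 1)$. By Lemma 8 their squared difference contributes at most $4/d$. The expected squared bias is therefore $o(n)$, uniformly in $f$. □

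### 3.3. Generalization to dependent covariates

For dependent covariates, the sample size at which isolation disappears depends on the design. The problem may also be hard even when the coordinates are known. Under (11) these are the only two obstructions, apart from the gap between one comparable observation and polynomially many. The proof is in the Appendix.

**Theorem 10.** *Fix $M$ and $\sigma>0$, and let the errors be Gaussian. Let $d\to\infty$ along a sequence of sample sizes and known design densities satisfying (11).*

*(a) If $R_{\rm all}\to0$, and $x_1$ is comparable to at least $d^6$ other observations with probability tending to one, then $R_{\rm ord}\to0$.*

*(b) If $R_{\rm ord}\to0$, then $R_{\rm all}\to0$ and $\mathbb P(x_1\text{ is isolated})\to0$.*

Condition (11) allows strong dependence. It holds for Markov random fields on the cube in which the total interaction involving each coordinate is bounded, and it is preserved under mixtures. The estimator in (a) uses exhaustive search.

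## 4. Comparisons

We return to the uniform design with Gaussian errors. Both bounds in this section use standard antichain constructions, as in [2, 10, 15]. Their purpose is to measure the gain from RIR.

### 4.1. Comparing with BIR

By Theorem 1 of [17], every BIR fit has the form $\psi(\hat z_i)$, where $\psi$ clips to an interval.

**Proposition 11.** *Let $n,d\to\infty$ with $n^{1/d}=o(\sqrt d)$, and let $f(x)=\mathbb I\{x^{(1)}>1/2\}$. Every fit $\hat y_i=\psi(\hat z_i)$, with $\psi$ nondecreasing and possibly data dependent, satisfies*

$$\liminf\ \operatorname{risk}(\hat y,f)\ge\tfrac14\,\mathbb P(\varepsilon_1>2/3).$$

*Proof.* Choose $t\to\infty$ with $2etn^{1/d}/\sqrt d\le1/2$. The slab $|\sum_kx^{(k)}-d/2|\le t\sqrt d$ has probability $1-o(1)$. The part of it comparable to any one of its points has volume at most $2(2t\sqrt d)^d/d!\le2^{1-d}/n$. So the design contains an antichain that omits an expected $o(n)$ observations.

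Fix $b>0$. Assign $y_i$ clipped to $[-b,b]$ on the antichain, $b$ to observations strictly above one of its points, and $-b$ to the rest. This vector is isotonic. Comparing it with $\hat z$ and then letting $b\to\infty$ gives $\mathbb E\|y-\hat z\|^2=o(n)$.

Let $q=\mathbb P(\varepsilon_1>2/3)$. It follows that at least $(q/2-o_P(1))n$ observations have $f=0$ and $\hat z_i>1/2$, and at least as many have $f=1$ and $\hat z_i<1/2$. Pair them. Since $\psi$ is nondecreasing, each pair has squared error at least $1/2$. □

For example, BIR is inconsistent at $n=\lceil d^{0.49d}\rceil$ even with oracle tuning, whereas RIR is uniformly consistent at $n=\lceil e^{1.01d}\rceil$.

### 4.2. Comparing with methods that use the coordinates

**Proposition 12.** *For all $n$ and $d$, $R_{\rm all}\ge c_\sigma d^{-1/2}n^{-1/d}$.*

*Proof.* Cut each axis into $m=\lceil n^{1/d}\rceil+1$ equal intervals, and let the level of a cell be the sum of its indices. By Chebyshev's inequality, some level has probability at least $1/(4m\sqrt d)$. Let $f$ equal 0 below that level, 1 above it, and an independent fair bit on each of its cells. Then $f\in\mathcal G_1$.

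With probability at least $1/(4em\sqrt d)$, observation $i$ is alone in one of these cells. Only $y_i$ then carries information about its bit, and the Bayes risk for that bit is a positive constant depending on $\sigma$. □

Combining this with Theorems 3 and 9 gives the following dichotomy.

**Corollary 13.** *Let $d\to\infty$ with $(\log n)/d\to c\in(0,\infty)$. If $c<1$, then $R_{\rm ord}\to\rho_\sigma$. If $c>1$, then $R_{\rm all}$, $R_{\rm ord}$ and the worst-case risk of RIR all have exact order $d^{-1/2}$, with constants depending on $c$ and $\sigma$.*

## 5. Discussion and conclusion

For independent continuous covariates, high-dimensional isotonic regression fails for two different reasons. Below the transition at $n=e^d$, most observations are isolated and no order-based regularizer can help. Above it, and for as long as $n^{1/d}=o(\sqrt d)$, the constraints carry enough information but least squares nearly interpolates, and clipping cannot repair this.

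In the second regime most observations are mutually incomparable, yet each lies above many atypical ones. Used as inequalities, these relations barely restrict the fit. RIR uses them as features instead, and shares information between observations that lie above the same points.

For the sample size in [17], $\log12000\approx9.4$, which lies between the last dimension where regularization was found useful and the first where it was not. This agreement is only suggestive, since (2) is asymptotic. We have run no experiments, and the constants in Algorithm 2 are far from practical. Theorem 3 is designed for growing dimension and does not give the rate $n^{-1/d}$ for fixed $d$. The main remaining question is whether RIR, or another polynomial-time method, achieves the consistency in Theorem 10 without knowing the design.

## Appendix

### Proof of Theorem 10

*(a)* The assumption forces $n\ge d^6$ eventually. Fix $\epsilon\in(0,1)$, and let $\mathcal F$ be a maximal $\epsilon$-separated subset of $\mathcal G_1$ in $L^2(P)$.

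We first show that $\log|\mathcal F|=o(n)$. Otherwise, along a subsequence, we can select $\lceil e^{\kappa n}\rceil$ of its members for some fixed $0<\kappa\le\epsilon^2/32$. By Chernoff's bound, the empirical mean squared distance between any two is at least $\epsilon^2/2$, except with probability $e^{-n\epsilon^2/8}$. So this holds for all pairs with probability $1-o(1)$.

Multiply these functions by $t=\min(1,\sigma\sqrt{\kappa/2})$, which keeps them in $\mathcal G_1$. Given the design, the Kullback–Leibler divergences between the resulting models are at most $nt^2/(2\sigma^2)\le\kappa n/4$. Fano's inequality gives $R_{\rm all}\ge ct^2\epsilon^2$ for large $n$, a contradiction.

Next we build a finite list of candidate fits from $\mathcal I$. Call the first $s=\lceil n/d^2\rceil$ observations *anchors*, and let $\delta=d^{-2}$. Choose any $g\in\mathcal F$, and any assignment of points of the grid $\{0,\delta,\dots,1\}^d$ to the anchors. For each non-anchor $i$, define $\hat x_i$ as follows:

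- If $i$ lies above at least $d^3$ anchors, take the coordinatewise maximum of their assigned points.
- Otherwise, if $i$ lies below at least $d^3$ anchors, take the coordinatewise minimum of their assigned points.

In all other cases, and for anchors, put $\hat x_i=0$. The candidate is the vector $(g(\hat x_i))_i$. The number $N$ of candidates satisfies

$$\log N\le\log|\mathcal F|+ds\log(d^2+1)=o(n).$$

Let $\hat y$ be the candidate closest to $y$. For any candidate $z$, writing $f$ for the vector $(f(x_i))_i$,

$$\|\hat y-f\|^2\le\|z-f\|^2+2\langle\varepsilon,\hat y-z\rangle.$$

Given the design, the last term has mean at most $2\sigma\sqrt{2n\log N}=o(n)$. It remains to exhibit one good candidate.

Take $g$ within $\epsilon$ of $f$, and assign to each anchor its true position rounded to the grid. With probability $1-o(1)$, a given non-anchor has at least $d^6/2$ observations on one side of it. By exchangeability, the number of anchors among them is hypergeometric with mean at least $d^4/2$. So it exceeds $d^3$ with probability $1-o(1)$.

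Given $x_i$ and the indices of the observations on each side, the anchors on the side used are independent draws from $P$ conditioned to that side. By (11), each has its $k$th coordinate within $\delta$ of $x_{ik}$ with probability at least $\delta/M$. Hence $\|\hat x_i-x_i\|_\infty\le2\delta$, except with probability $o(1)+de^{-d/M}$. Lemma 8 now gives

$$\mathbb E\big(g(\hat x_i)-f(x_i)\big)^2\le2\epsilon^2+8M/d+o(1).$$

The anchors contribute at most $s/n=o(1)$ to the risk. Thus $\limsup R_{\rm ord}\le2\epsilon^2$, and $\epsilon$ was arbitrary.

*(b)* Clearly $R_{\rm all}\le R_{\rm ord}$. Take $f(x)=x^{(1)}$ and any order-based method. Condition on its randomization and on all observations except the $i$th. Let $E$ be the set of positions incomparable to all of them, and let $q=P(E)$. For $x_i\in E$ we have $\hat y_i=\psi(y_i)$, with $\psi$ fixed by the conditioning.

The density of $X^{(1)}$ is at most $M$. So for every $v\in[0,1]$, the points of $E$ with $|x^{(1)}-\psi(v)|\ge q/(4M)$ have probability at least $q/2$. The conditional density of $y_i$ given $x_i$ is at least $c_\sigma$ on $[0,1]$. Integrating over $v$ bounds the conditional risk below by $c_{\sigma,M}q^3$. By Jensen's inequality,

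$$R_{\rm ord}\ge c_{\sigma,M}\,\mathbb P(x_1\text{ is isolated})^3.\qquad\square$$
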